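# Top Two Algorithms Without the History

Claude

*Autonomous unpublished manuscript*

## Abstract

The Top Two algorithms for best arm identification with bounded rewards store every observation, because this class of distributions has no sufficient statistic of finite dimension. We ask how many numbers per arm are needed if the asymptotic sample complexity may exceed its optimal value by a factor $1+\varepsilon$, on all instances at once. With $K$ arms, the answer is of exact order $\log(1/\varepsilon)\log(K/\varepsilon)$. The upper bound uses running sums, and gives Top Two and tracking algorithms whose cost per round does not grow with time. The lower bound holds for every statistic which can be updated online and ignores the order of the observations. We also show that $9m$ weighted points reproduce the Dirichlet sampler within Kolmogorov distance $12\cdot4^{-m}$, whatever the sample and its size.

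## 1 Introduction

In best arm identification (BAI), a learner samples several distributions until it can name the one with the largest mean. When the arms belong to a one-parameter exponential family, an optimal learner only needs a count and a sum for each arm. When the rewards are only known to be bounded, the optimal sample complexity depends on the whole shape of each distribution.

Jourdan, Degenne, Baudry, de Heide and Kaufmann [14] extended Top Two algorithms to bounded rewards, in order to help a group of farmers compare planting dates. Their transportation costs and their Dirichlet sampler read the full history at each round. They regard the resulting linear memory and running time as inherent to a non-parametric problem, for lack of sufficient statistics [14, Section 3 and Appendix I.1].

We ask whether *almost* sufficient statistics exist. Could the farmers report a fixed list of totals, chosen before the experiment, and lose at most ten percent in sample complexity whatever the yield distributions are? We show that they can, and we determine the length of the shortest such list up to a universal constant.

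### 1.1 Setting and related work

Let $\mathcal F$ be the set of distributions on $[0,1]$, and let $\mu(F)$ be the mean of $F$. Let $\mathcal K^-(F,u)$ be the infimum of $\mathrm{KL}(F,G)$ over $G\in\mathcal F$ with $\mu(G)\le u$, and define $\mathcal K^+(F,u)$ with $\mu(G)\ge u$. For $\kappa\ge0$, set

$$
\mathcal K^-_\kappa(F,u)=\max_{0\le\lambda\le\frac1{u+\kappa}}\mathbb E_F\log(1+\lambda(X-u)),\qquad
\mathcal K^+_\kappa(F,u)=\max_{0\le\lambda\le\frac1{1+\kappa-u}}\mathbb E_F\log(1-\lambda(X-u)).
$$

For $u\in(0,1)$ we have $\mathcal K^\pm(F,u)=\mathcal K_0^\pm(F,u)$, and these are bounded and weakly continuous functions of $F$ (see [11] and [14, Appendix F]). Taking $\kappa>0$ amounts to widening the known range to $[-\kappa,1+\kappa]$.

The transportation cost with weights $x,y\ge0$ is

$$
C(F,G;x,y)=\inf_{u\in[0,1]}\{x\,\mathcal K^-(F,u)+y\,\mathcal K^+(G,u)\}.
$$

For $\kappa>0$ we define $C_\kappa$ in the same way from $\mathcal K_\kappa^\pm$, so that $C_\kappa\le C$. Both costs are concave, nondecreasing and homogeneous in $(x,y)$.

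An *instance* is a vector $\boldsymbol F\in\mathcal F^K$ with means in $(0,1)$ and a unique best arm $i^\star$. Its characteristic time is given by

$$
T^\star(\boldsymbol F)^{-1}=\max_w\min_{j\ne i^\star}C(F_{i^\star},F_j;w_{i^\star},w_j),
$$

where $w$ ranges over the simplex. Adding the constraint $w_{i^\star}=\beta$ defines $T_\beta^\star(\boldsymbol F)$. An algorithm is $\delta$-correct if it returns a suboptimal arm with probability at most $\delta$. Its stopping time then satisfies $\mathbb E_{\boldsymbol F}[\tau_\delta]\ge T^\star(\boldsymbol F)\log(1/(2.4\delta))$ [1, 7].

After $n$ rounds, arm $i$ has produced a sample $H_{n,i}$ of size $N_{n,i}$, with empirical distribution $F_{n,i}$. We write $W_n(i,j)=C(F_{n,i},F_{n,j};N_{n,i},N_{n,j})$.

**Lemma 1** (From [14, Lemma 2 and its proof]). *Let $c(n,\delta)=\log\frac{K-1}\delta+2\log(1+n/2)+2$. For any sampling rule, any $\boldsymbol F\in\mathcal F^K$ and any best arm $i^\star$, the probability that $W_n(i,i^\star)>c(n,\delta)$ for some $n$ and some suboptimal $i$ is at most $\delta$.*

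**Summaries.** A *sample* is a finite multiset of $[0,1]$, which we identify with its counting measure.

**Definition 1.** A *summary* is a map $\sigma$ from samples to an arbitrary set, such that $\sigma(\nu+\delta_x)$ is determined by $\sigma(\nu)$, the size of $\nu$ and $x$. It has *dimension* at most $d$ if, for each finite set of rationals, it takes $O(n^d)$ values on the samples of size $n$ from that set.

Dimension $d$ thus means $d\log_2n+O(1)$ bits on rewards of finite precision. The sums of $d$ functions which are rational at rational points form such a summary. We count bits because a single unrestricted real number can encode a whole sample.

**Definition 2.** A *$\sigma$-stopping rule* is, for each $\delta$, a function of $(N_{n,i},\sigma(H_{n,i}))_{i\in[K]}$ which either continues or returns an arm. For every $\boldsymbol F\in\mathcal F^K$ and every deterministic choice of the counts, it must return a suboptimal arm with probability at most $\delta$.

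The summary $\sigma$ is *$\varepsilon$-sufficient* for $K$ arms if some $\sigma$-stopping rule and some sampling rule achieve, on every instance,

$$
\limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol F}[\tau_\delta]}{\log(1/\delta)}\le(1+\varepsilon)\,T^\star(\boldsymbol F).\tag{1}
$$

We denote by $d^\star(K,\varepsilon)$ the smallest dimension of such a summary.

Any rule calibrated through Lemma 1 satisfies the requirement on deterministic counts. This requirement prevents the sampling rule from hiding information in the counts.

**Related work.** The closest work is that of Honda and Takemura [12] on regret minimization. They replace $\mathcal K^+$ by its smallest value given $d$ empirical moments, and approach the optimal regret on each fixed instance as $d\to\infty$. Ryu and Bhatt [18] also use moments, to build confidence sequences at constant cost per round. Riou and Honda [17] consider rounding the rewards to a grid, and introduce Non-Parametric Thompson Sampling (NPTS), which keeps the history. A bounded-memory Dirichlet sampler with logarithmic regret is studied in [20].

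Baudry et al. [3] avoid storing the history by running an online portfolio algorithm. Its state depends on the order of the observations, so it is not a summary in our sense. Other works restrict the number of arms held in memory [2], or combine memory and batch constraints [13]. We know of no earlier summary with a guarantee relative to $T^\star$ that is uniform over bounded instances, and of no lower bound on the dimension.

We borrow three ideas. Local expansions of a logarithmic potential on dyadic cells underlie the fast multipole method [10]. A product of two logarithms is the usual numerical rank of a Cauchy matrix [4]. Repeating one collision of an order-independent summary is a standard device in streaming lower bounds [6, 15].

### 1.2 Contributions

In Section 2 we define a summary made of cell moments, and the algorithms which use it. In Section 3 we state that it approximates the transportation costs multiplicatively on every sequence of rewards (Theorem 1). The resulting Top Two and tracking algorithms are within a factor $1+\varepsilon$ of $T_\beta^\star$ and $T^\star$ respectively (Theorem 2).

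Our main result is that this dimension is optimal up to a constant (Theorem 3). In particular, the statistic kept for *one* arm has to grow with the number of *other* arms. Finally, Theorem 4 compresses the Dirichlet sampler with an error that does not depend on the sample size. Section 4 sketches the proofs, which are given in full in the appendices.

## 2 Compressed Top Two algorithms

**Summary.** Let $\nu$ be a finite positive measure on a compact interval. Its $m$-point *Gauss rule* $G_m\nu$ is the unique positive measure with at most $m$ atoms and the same moments of orders $0,\dots,2m-1$. It is supported in the convex hull of the support of $\nu$ [8]. By compactness and uniqueness, it is a weakly continuous function of these moments.

Fix integers $J,m$ and let $\kappa=2^{-J}$. The points $2^{-j}$ and $1-2^{-j}$, for $j\in[J]$, cut $[0,1]$ into $2J$ cells. Each cut point is assigned to one of its two cells. For each arm we keep the sums

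$$
\sum_{x\in H_{n,i}}x^k\,\mathbf 1\{x\in I\},\qquad I\text{ a cell},\quad 0\le k\le2m-1.\tag{2}
$$

This summary has dimension at most $4Jm$. It determines $QF_{n,i}$, where $QF=\sum_IG_m(F|_I)$ is a distribution with at most $2Jm$ atoms and the same mean as $F$.

**Stopping and recommendation rules.** Given $\gamma\in(0,1)$, let

$$
\widetilde C(F,G;x,y)=(1-\gamma)\,C_\kappa(QF,QG;x,y),\qquad
\widetilde W_n(i,j)=\widetilde C(F_{n,i},F_{n,j};N_{n,i},N_{n,j}).
$$

We return the empirical best arm $\hat\imath_n$ as soon as $\min_{j\ne\hat\imath_n}\widetilde W_n(\hat\imath_n,j)>c(n,\delta)$.

**Sampler.** For a finitely supported positive measure $\nu$, let $\theta_\nu=\sum_xx\,\Gamma_x/\sum_x\Gamma_x$, where the $\Gamma_x$ are independent Gamma variables of shape $\nu(\{x\})$. The Dirichlet sampler of [14] draws $\theta_\nu$ with $\nu=H_{n,i}+\delta_0+\delta_1$. We use $\nu=N_{n,i}QF_{n,i}+\delta_0+\delta_1$, or the compression of Theorem 4 below.

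**Sampling rule.** After one pull of each arm, the rounds whose index is a perfect square are reserved for a round robin over the arms. Forced exploration was already combined with a Top Two rule in [16]. On the other rounds we use one of the following rules.

- *Top Two.* The leader $B$ is the empirical best arm (EB), or the best arm in one draw of the sampler (TS). With probability $\beta$ we pull $B$. Otherwise we pull an arm $j\ne B$ which minimizes $\widetilde W_n(B,j)$ (TC) or $\widetilde W_n(B,j)+\log N_{n,j}$ (TCI).
- *Tracking*, as in [7]. We compute a maximizer $w_n$ of $\min_{j\ne\hat\imath_n}\widetilde C(F_{n,\hat\imath_n},F_{n,j};w_{\hat\imath_n},w_j)$ over the simplex. Counting unreserved rounds only, we pull the arm whose number of pulls lags most behind $\sum_{s\le n}w_s$.

All these computations involve a number of real variables which does not depend on $n$ or $\delta$.

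## 3 Almost sufficient statistics for bounded distributions

**Transportation costs.** Our first result is deterministic. It applies in particular to $\widetilde W_n$ and $W_n$.

**Theorem 1.** *Assume $108\cdot9^{-m}\le\gamma<1$. For all $F,G\in\mathcal F$ and $x,y>0$, we have $\widetilde C(F,G;x,y)\le C(F,G;x,y)$. If moreover $\min\{x,y\}\ge(\kappa/\gamma)(x+y)$, then*

$$
\widetilde C(F,G;x,y)\ge(1-\gamma)^3\,C(F,G;x,y).
$$

Choosing $u=1/2$ shows that $W_n\le n\log2$. Given a horizon $T$, take $\gamma=1/(3T^2)$ and $\kappa\le\gamma/T$. Then $O(\log^2T)$ sums per arm give every $W_n(i,j)$ with $n\le T$ up to an additive error $1/T$. If a relative error is acceptable, the horizon disappears.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\beta\in(0,1)$, and set*

$$
\gamma=\frac\varepsilon8,\qquad J=\Big\lceil\log_2\frac K{\gamma^2\beta(1-\beta)}\Big\rceil,\qquad m=\Big\lceil\log_9\frac{108}\gamma\Big\rceil.
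$$

*The algorithms of Section 2 are $\delta$-correct. On every instance, the tracking algorithm satisfies (1), and the four Top Two algorithms satisfy (1) with $T_\beta^\star$ in place of $T^\star$. The summary (2) is $\varepsilon$-sufficient.*

For $K=10$, $\beta=1/2$ and $\varepsilon=0.1$, each arm is represented by at most $180$ weighted points. The choice does not depend on the gaps, on the variances or on the distance from the means to the boundary.

**Minimal dimension.** No summary does better, up to a constant.

**Theorem 3.** *There are universal constants $c_1,c_2>0$ such that, for all $K\ge2$ and $\varepsilon\in(0,1/2]$,*

$$
c_1\log\frac1\varepsilon\,\log\frac K\varepsilon\;\le\;d^\star(K,\varepsilon)\;\le\;c_2\log\frac1\varepsilon\,\log\frac K\varepsilon .
$$

*Moreover, $d^\star(K,\varepsilon)\ge\big\lfloor\log K/(4\log\lceil36(1+\varepsilon)\rceil)\big\rfloor$ for every $\varepsilon>0$.*

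The lower bounds hold even if the sampling rule knows the instance. By the last claim, a summary of fixed dimension, such as the mean and the variance, loses an unbounded factor as $K$ grows.

The proof also shows that no summary of finite dimension determines $\mathcal K^+(F_{n,i},\cdot)$ up to a constant factor (Remark 1). Theorem 1 therefore has to use the fact that a transportation cost moves two arms.

**Sampler.** For a finite multiset $\nu$ of real numbers, let $R_m\nu$ keep the $4m$ smallest and the $4m$ largest points, and replace the others by their $m$-point Gauss rule. If $\nu$ has at most $8m$ points, let $R_m\nu=\nu$. The measure $R_m\nu$ has at most $9m$ atoms. It can be updated online, since each new observation adds at most one point to the middle group, whose moments are sums.

**Theorem 4.** *For every $m\ge1$ and every nonempty finite multiset $\nu$,*

$$
\sup_{u\in\mathbb R}\big|\mathbb P(\theta_\nu\le u)-\mathbb P(\theta_{R_m\nu}\le u)\big|\le12\cdot4^{-m}.
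$$

*Suppose that an algorithm makes at most $T$ calls to the Dirichlet sampler of $K$ arms, and only uses the best arm of each draw. Then compressing the sampler changes the law of its trajectory by at most $12KT4^{-m}$ in total variation.*

With $270$ atoms, the first bound is below $2\cdot10^{-17}$. The second claim covers the TS leader, and also the re-sampling challenger of [14] when the number of draws is capped. It covers NPTS too: $O(\log(KT))$ numbers per arm change its expected regret at horizon $T$ by at most $1$.

## 4 Sample complexity analysis

We sketch where the two logarithms come from.

**Upper bound.** The dual formula for $\mathcal K^-$ averages $\log(x+a)$ over the data, with a singularity $-a$ which may touch the interval $[0,1]$. The data then matter at infinitely many scales near the boundary.

For two arms, write $\pi=x/(x+y)$. We show that

$$
C(F,G;x,y)=\max_p\Big\{x\,\mathbb E_F\log\frac{p(X)}\pi+y\,\mathbb E_G\log\frac{1-p(X)}{1-\pi}\Big\},
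$$

where $p$ ranges over the nondecreasing affine maps from $[0,1]$ to itself. Shrinking $p$ towards $\pi$ loses a factor $1-\gamma$, and moves both singularities to distance $\gamma\min\{\pi,1-\pi\}$ from the interval. Giving each arm a weight at least $\gamma/K$ loses another factor $1-\gamma$. Only the $O(\log(K/\gamma))$ dyadic scales above $\gamma^2/K$ remain. On each of them, $O(\log(1/\gamma))$ moments give a relative error $\gamma$.

**Lower bound.** Suppose that two samples on a geometric grid near $1$ have the same summary. Repeating this collision gives two instances on which the summaries look alike. On the easier one, the algorithm must pay the characteristic time of the harder one.

In our instances, the characteristic time is sensitive to the scale $1/\lambda$ with weight $(K-1)/(K-1+\lambda)$. The explicit inverse of the Cauchy matrix shows that every collision is visible at some scale, as long as the grid has $O(\log(1/\varepsilon))$ points per dyadic scale. An $\varepsilon$-sufficient summary must therefore keep the exact histogram on a grid of about $\log(1/\varepsilon)\log(K/\varepsilon)$ points.

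## 5 Perspectives

We showed that bounded BAI has almost sufficient statistics, and we found the order of their dimension. Our constants are not optimized and we report no experiments. In floating point arithmetic, it would be preferable to update the Gauss rules directly, since recovering them from power sums is ill-conditioned [8].

The leading constant in Theorem 3 remains open, as does the optimal size of a compressed sampler. Our lower bound concerns deterministic, order-independent summaries. It does not apply to states which depend on the order of the observations, such as those of [3].

## A Outline

- Appendix B bounds the error of moment matching on a logarithm.
- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Theorem 3.
- Appendix F proves Theorem 4.

## B Matching moments

**Lemma 2.** *Let $I$ be a compact interval with midpoint $x_0$ and half-length $r$. Let $\nu,\nu'$ be positive measures on $I$ with the same moments of orders $0,\dots,2m-1$, where $m\ge2$. Suppose that either*

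1. *$a$ is real, $l=a+\min I>0$ and $\varrho=r/(r+l)$, or*
2. *$a$ is complex, $l=\operatorname{Im}a>0$ and $\varrho=r/l$.*

*Then, for every $c\in I$,*

$$
\Big|\int\log(x+a)\,d(\nu-\nu')(x)\Big|\le\frac{\varrho^{2m-2}}{l^2}\int(x-c)^2\,d\nu(x).
$$

*Proof.* For $s\ge0$, let $b=a+s$ in the first case and $b=a+is$ in the second. For $x\in I$, we have $|x+b|\ge l+s$ and $|x-x_0|\le\varrho|x_0+b|$. Integrating along this half-line gives

$$
\log(x+a)=\log(c+a)+\frac{x-c}{c+a}-(x-c)^2\int\frac{db}{(c+b)^2(x+b)}.
$$

Indeed, $\log(x+b)-\log(c+b)-\frac{x-c}{c+b}$ vanishes at infinity and has derivative $\frac{(x-c)^2}{(c+b)^2(x+b)}$ in $b$. Next,

$$
\frac1{x+b}=\sum_{k=0}^{2m-3}\frac{(x_0-x)^k}{(x_0+b)^{k+1}}+\Big(\frac{x_0-x}{x_0+b}\Big)^{2m-2}\frac1{x+b}.
$$

Hence $\log(x+a)$ differs on $I$ from a polynomial of degree at most $2m-1$ by at most

$$
(x-c)^2\varrho^{2m-2}\int_0^\infty\frac{ds}{(l+s)^3}=\frac{(x-c)^2\varrho^{2m-2}}{2l^2}.
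$$

Both this polynomial and $(x-c)^2$ have the same integral under $\nu$ and $\nu'$. $\square$

## C Transportation costs

### C.1 Compressing one arm

**Lemma 3.** *If $108\cdot9^{-m}\le\gamma<1$, then for all $F\in\mathcal F$ and $u\in[0,1]$,*

$$
(1-\gamma)\,\mathcal K_\kappa^\pm(F,u)\le\mathcal K_\kappa^\pm(QF,u)\le(1-\gamma)^{-1}\,\mathcal K_\kappa^\pm(F,u).
$$

*Proof.* Consider two distributions $F=\sum_IF_I$ and $G=\sum_IG_I$, where $F_I$ and $G_I$ live on the closed cell $I$ and share their moments up to order $2m-1$. It suffices to prove $\mathcal K^-_\kappa(G,u)\ge(1-\gamma)\mathcal K_\kappa^-(F,u)$. The other inequalities follow by exchanging $F$ and $G$, and by the reflection $x\mapsto1-x$.

Let $\lambda$ be optimal for $F$. If $\lambda=0$ there is nothing to prove. Otherwise set

$$
a=\frac1\lambda-u\ge\kappa,\qquad v(x)=\frac{x-u}{x+a}<1,\qquad f(x)=\log(1+\lambda(x-u))=-\log(1-v(x)).
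$$

Since $\lambda>0$ is optimal, $\mathbb E_F[v]=\lambda\,\partial_\lambda\mathbb E_F[f]\ge0$. Therefore

$$
\mathbb E_F[f-v]\le\mathcal K_\kappa^-(F,u).\tag{3}
$$

Fix a cell $I$. Let $l=a+\min I$, and let $c$ be the point of $I$ closest to $u$. By the choice of the cells, the length of $I$ is at most $l$, so $\varrho\le1/3$ in Lemma 2. For $x\in I$ we have both $|x-c|\le l$ and $|x-c|\le|x-u|\le2l|v(x)|$. Thus

$$
\frac{(x-c)^2}{l^2}\le\min\{1,4v^2\}\le12\,(-\log(1-v)-v).
$$

The last inequality holds because $-\log(1-v)-v$ is at least $v^2/3$ on $[-1/2,1)$ and is decreasing on $(-\infty,0]$.

The function $f$ equals $\log(x+a)$ up to a constant. Summing Lemma 2 over the cells and using (3), we obtain

$$
|\mathbb E_F[f]-\mathbb E_G[f]|\le12\cdot9^{1-m}\,\mathbb E_F[f-v]\le\gamma\,\mathcal K_\kappa^-(F,u).
$$

Since $\mathcal K_\kappa^-(G,u)\ge\mathbb E_G[f]$, this concludes the proof. $\square$

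### C.2 Widening the range for two arms

**Lemma 4.** *If $x,y>0$ and $0<\kappa\le\gamma\min\{x,y\}/(x+y)$, then $C_\kappa(F,G;x,y)\ge(1-\gamma)\,C(F,G;x,y)$.*

*Proof.* By homogeneity, assume $(x,y)=(\pi,1-\pi)$. For an affine map $p:[0,1]\to[0,1]$, let

$$
L(p)=\pi\,\mathbb E_F\log\frac{p(X)}\pi+(1-\pi)\,\mathbb E_G\log\frac{1-p(X)}{1-\pi}.
$$

*Step 1: there is a nondecreasing $p$ with $C\le L(p)$.* Consider on $[0,\infty)^3$ the function

$$
(b,b',t)\mapsto\pi\,\mathbb E_F\log(b+tX)+(1-\pi)\,\mathbb E_G\log(b'+t(1-X))-b-b'-t.
$$

It is upper semicontinuous, is finite at $(1,1,0)$ and tends to $-\infty$ at infinity, so it has a maximizer. Optimality under scaling gives $b+b'+t=1$ there. Set $p(z)=b+tz$, so that $1-p(z)=b'+t(1-z)$. The three right derivatives are nonpositive. By monotone convergence, this reads

$$
\mathbb E_F\frac\pi{p(X)}\le1,\qquad\mathbb E_G\frac{1-\pi}{1-p(X)}\le1,\qquad\mathbb E_F\frac{\pi X}{p(X)}+\mathbb E_G\frac{(1-\pi)(1-X)}{1-p(X)}\le1.
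$$

Complete $\frac\pi pF$ into a distribution $F'$ by adding mass at $0$. Complete $\frac{1-\pi}{1-p}G$ into a distribution $G'$ by adding mass at $1$. The third inequality says that $\mu(F')\le\mu(G')$. Hence

$$
C\le\pi\,\mathrm{KL}(F,F')+(1-\pi)\,\mathrm{KL}(G,G')\le L(p).
$$

*Step 2: shrinking.* Let $\bar p=(1-\gamma)p+\gamma\pi$. Since $L$ is concave and vanishes at the constant map $\pi$, we have $L(\bar p)\ge(1-\gamma)L(p)$.

The slope of $\bar p$ lies in $[0,1]$, so $\bar p$ maps $[-\kappa,1+\kappa]$ into $[0,1]$. For any $u\in[0,1]$, it follows that $\bar p(z)/\bar p(u)=1+\lambda(z-u)$ with $\lambda$ admissible for $\mathcal K_\kappa^-$. Likewise, $(1-\bar p(z))/(1-\bar p(u))$ is admissible for $\mathcal K_\kappa^+$. Therefore

$$
\pi\mathcal K_\kappa^-(F,u)+(1-\pi)\mathcal K_\kappa^+(G,u)\ge L(\bar p)+\pi\log\frac\pi{\bar p(u)}+(1-\pi)\log\frac{1-\pi}{1-\bar p(u)}\ge L(\bar p).
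$$

Taking the infimum over $u$ yields the result. $\square$

The last display, used with $\kappa=0$, also gives $C\ge L(p)$ for every nondecreasing $p$. This proves the formula of Section 4.

**Proof of Theorem 1.** By Lemma 3, $(1-\gamma)^2C_\kappa\le\widetilde C\le C_\kappa\le C$, all evaluated at $(F,G;x,y)$. Lemma 4 gives the lower bound. $\square$

## D Analysis of the sampling rules

We prove Theorem 2. Since $\widetilde W_n\le W_n$, Lemma 1 shows that the stopping rule is $\delta$-correct under any sampling rule. Applied to deterministic counts, it also gives the requirement of Definition 2.

Fix an instance and write $C_j(x,y)=\widetilde C(F_{i^\star},F_j;x,y)$. Let $\Lambda$ be the maximum of $\min_{j\ne i^\star}C_j(w_{i^\star},w_j)$ over the simplex, with the constraint $w_{i^\star}=\beta$ in the Top Two case.

### D.1 Value of the compressed problem

For tracking, let $w$ attain $T^\star$ and put $w'_i=(1-\gamma)w_i+\gamma/K$. For Top Two, let $w$ attain $T^\star_\beta$, and put $w'_{i^\star}=\beta$ and $w'_j=(1-\gamma)w_j+\gamma(1-\beta)/(K-1)$ for $j\ne i^\star$.

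In both cases $w'\ge(1-\gamma)w$ and $\min_iw'_i\ge\gamma\beta(1-\beta)/K\ge\kappa/\gamma$. By Theorem 1, $1/\Lambda$ is at most $(1-\gamma)^{-4}\le1+\varepsilon$ times the relevant characteristic time. It remains to prove that $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\le1/\Lambda$.

### D.2 Concentration

Let the sampling rule run forever. Toss the $\beta$-coin at every round, heads meaning that the leader is pulled. Let $\mathcal E_T$ be the event on which the following three statements hold.

- For each arm and each $N\in[T^{1/5},T]$, the cell moments of the empirical distribution of its first $N$ rewards are within $T^{-1/20}$ of their expectations.
- In each interval of rounds inside $[T]$, the number of heads is within $T^{2/3}$ of its expectation.
- The number of rounds up to $T$ with a leader other than $i^\star$ exceeds the sum of the corresponding conditional probabilities by at most $T^{2/3}$.

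Only the first statement is needed for tracking. The Hoeffding and Azuma inequalities give $\sum_T\mathbb P(\mathcal E_T^c)<\infty$. From now on we work on $\mathcal E_T$. All the $o(\cdot)$ terms are uniform on this event and do not depend on $\delta$.

For large $T$ and $n\in[\sqrt T,T]$, the reserved rounds ensure $N_{n,i}\ge T^{1/5}$ for all $i$. Hence $\hat\imath_n=i^\star$. The draw of the sampler for arm $i$ has mean $\mu(F_i)+o(1)$ and variance at most $1/N_{n,i}$. By Chebyshev's inequality, the TS leader is $i^\star$ with conditional probability $1-o(1)$. For both leaders, only $o(T)$ rounds are therefore reserved or have a wrong leader.

As $\kappa>0$, the cost $\widetilde C$ is a uniformly continuous function of the cell moments and of the weights in $[0,1]^2$. By homogeneity,

$$
\widetilde W_n(i^\star,j)=C_j(N_{n,i^\star},N_{n,j})+o(T)\qquad\text{for }n\in[\sqrt T,T].\tag{4}
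$$

### D.3 Convergence

**Lemma 5.** *On $\mathcal E_T$, we have $\min_{j\ne i^\star}\widetilde W_T(i^\star,j)\ge\Lambda T-o(T)$.*

*Proof for tracking.* The pulled arm has a nonnegative lag, so no arm ever exceeds its target by more than $1$. As the lags sum to zero after each pull, all of them are at most $K$. Hence $N_T=\sum_sw_s+o(T)$.

By uniform continuity, each $w_s$ with $s\ge\sqrt T$ satisfies $\min_jC_j(w_{s,i^\star},w_{s,j})\ge\Lambda-o(1)$. This function of $w$ is concave and homogeneous, hence superadditive. We conclude with (4).

*Proof for Top Two.* We have $N_{n,i^\star}=\beta n+o(T)$ for $n\le T$. With $f_j(y)=C_j(\beta,y)$, equation (4) becomes $\widetilde W_n(i^\star,j)=nf_j(N_{n,j}/n)+o(T)$.

Each $f_j$ is continuous, concave and nondecreasing, and $f_j(0)=0$. If $w$ attains $\Lambda$, then $f_j(w_j)\ge\Lambda$. So $f_j$ has a continuous increasing inverse $y_j$ on $[0,\Lambda)$, and $\sum_jy_j(\ell)\le\sum_jw_j=1-\beta$. Here and below, $j$ ranges over the suboptimal arms.

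Fix $0<\ell'<\ell<\Lambda$ and $\zeta\in(0,1)$, and define the deficit

$$
Z_n=\sum_j\big(y_j(\ell)\,n-N_{n,j}\big)_+ .
$$

Call a time $n\in[\zeta T,T]$ *low* if $\min_jf_j(N_{n,j}/n)<\ell'$. The TCI penalty is $o(T)$. At a low time, the challenger $j$ of $i^\star$ thus satisfies $f_j(N_{n,j}/n)\le\ell'+o(1)$. For large $T$ this gives $N_{n,j}\le y_j(\ell)n-1$, so pulling $j$ removes one unit of deficit.

Each round adds at most $1-\beta$ to the deficit. Any $s$ consecutive rounds contain at least $(1-\beta)s-o(T)$ pulls of the challenger of $i^\star$. Consequently, $Z_n$ increases by at most $o(T)$ over any run of low times.

At a time which is not low, $Z_n\le T\sum_j(y_j(\ell)-y_j(\ell'))$. Moreover $Z_{\lceil\zeta T\rceil}\le\zeta T+1$. Start from the last time which is not low, or from $\lceil\zeta T\rceil$ if there is none. We get

$$
Z_T\le\zeta T+T\sum_j\big(y_j(\ell)-y_j(\ell')\big)+o(T).
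$$

Since $\zeta$ and $\ell'$ are arbitrary, $Z_T=o(T)$. Hence $\min_j\widetilde W_T(i^\star,j)\ge\ell T-o(T)$ for every $\ell<\Lambda$. $\square$

Fix $\ell<\Lambda$. By Lemma 5, there is $T_0$ such that $\mathcal E_T\subseteq\{\tau_\delta\le T\}$ whenever $T\ge T_0$ and $\ell T>c(T,\delta)$. As $\delta\to0$, we obtain

$$
\mathbb E[\tau_\delta]\le T_0+(1+o(1))\frac{\log(1/\delta)}\ell+\sum_T\mathbb P(\mathcal E_T^c).
$$

Letting $\ell\to\Lambda$ proves Theorem 2. $\square$

## E Lower bound on the dimension

A *collision* of $\sigma$ is a pair of distinct samples $\nu,\nu'$ of the same size with $\sigma(\nu)=\sigma(\nu')$. By Definition 1, we then have $\sigma(\xi+\nu)=\sigma(\xi+\nu')$ for every sample $\xi$. Writing $h=\nu-\nu'$, this means that

$$
\sigma(H-h)=\sigma(H)\qquad\text{for every sample }H\ge\nu.\tag{5}
$$

### E.1 From a collision to the sample complexity

**Lemma 6.** *Let $(\nu,\nu')$ be a collision and let $\eta>0$. Let $\boldsymbol F,\boldsymbol F'$ be finitely supported instances, both with best arm $1$. Assume that, for each $i$, either $F_i'=F_i$, or $F_i'=F_i-\eta h$ and both distributions charge every point of $\nu+\nu'$. Then, for any $\sigma$-stopping rule and any sampling rule,*

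$$
\liminf_{\delta\to0}\frac{\mathbb E_{\boldsymbol F}[\tau_\delta]}{\log(1/\delta)}\ge T^\star(\boldsymbol F').
$$

*Proof.* Let $0<t<T^\star(\boldsymbol F')$ and $T=\lfloor t\log(1/\delta)\rfloor$. We show that $\mathbb P_{\boldsymbol F}(\tau_\delta\le T)\to0$.

Draw the rewards of each arm in advance. By a union bound over the count vectors, a suboptimal arm is returned by time $T$ with probability at most $(T+1)^K\delta$, which tends to $0$. Let $\mathcal E$ be the event that, for all $i$ and all $N\le T$, the first $N$ rewards of arm $i$ have a histogram within $T^{2/3}$ of $NF_i$ at each point. Hoeffding's inequality gives $\mathbb P_{\boldsymbol F}(\mathcal E)\to1$.

It remains to show that, for small $\delta$, arm $1$ cannot be returned by time $T$ on $\mathcal E$. Suppose that this happens along a sequence $\delta\to0$, with counts $N_i$ and samples $H_i$.

If $F_i'\ne F_i$ and $N_i\ge T^{3/4}$, set $H_i'=H_i-\lfloor\eta N_i\rfloor h$. Otherwise set $H_i'=H_i$. In the first case, for $0\le s\le\eta N_i$, the measure $H_i-sh$ is within $T^{2/3}$ of $N_i$ times a mixture of $F_i$ and $F_i'$. It therefore dominates $\nu$ for large $T$, and repeated use of (5) gives $\sigma(H_i')=\sigma(H_i)$. So the rule also returns arm $1$ on the samples $(H_i')_i$.

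Let $P_i=H_i'/N_i$, with $P_i=F_i'$ if $N_i=0$. Let $A$ bound the sizes of the supports. By the method of types [5, Chapter 11], $N_i$ draws from a distribution $G_i$ produce $H_i'$ with probability at least $(T+1)^{-A}e^{-N_i\mathrm{KL}(P_i,G_i)}$.

Fix $j\ne1$. Take any $G_1,G_j$ with $\mu(G_1)<\mu(G_j)$, and take $G_i=P_i$ for the other arms. By Definition 2, the product of these probabilities is at most $\delta$. Equality of the two means is reached in the limit, by mixing $G_1$ with $\delta_0$ and $G_j$ with $\delta_1$. Optimizing over $G_1$, $G_j$ and $j$ gives

$$
\min_{j\ne1}C(P_1,P_j;N_1,N_j)\ge\log(1/\delta)-KA\log(T+1)=T/t-o(T).\tag{6}
$$

Extract a subsequence along which $N_i/T\to w_i$ for all $i$, so that $\sum_iw_i\le1$. If $w_i>0$, then $P_i\to F_i'$. For each fixed $u\in(0,1)$, the functions $\mathcal K^\pm(\cdot,u)$ are bounded and continuous. The left side of (6), divided by $T$, thus has upper limit at most

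$$
\min_{j\ne1}C(F_1',F_j';w_1,w_j)\le1/T^\star(\boldsymbol F').
$$

This contradicts $t<T^\star(\boldsymbol F')$. $\square$

### E.2 Hard instances

For a rational $q>1$ and an integer $D\ge1$, let $\lambda_l=q^l$ and

$$
\mathcal G(q,D)=\{1\}\cup\{1-1/\lambda_l: l\in[D]\}.
$$

We use the variable $y=1-x$. For a finitely supported signed measure $g$ on $(0,1)$, define

$$
\psi_g(\lambda)=\int\log(1+\lambda y)\,dg(y),\qquad\chi_g(\lambda)=\psi_g(\lambda)-\lambda\psi_g'(\lambda).
$$

The integrand of $\chi_g$ is $\log(1+\lambda y)-\frac{\lambda y}{1+\lambda y}$. It is positive, and at most $\min\{\log(1+\lambda y),\lambda^2y^2/2\}$.

To a collision supported in $\mathcal G(q,D)$ we associate the measure $g$ which gives the point $1/\lambda_l$ the mass $g_l=h(\{1-1/\lambda_l\})$. It is nonzero, because $h\ne0$ has total mass zero. We write $g=g^+-g^-$ for its positive and negative parts. Exchanging $\nu$ and $\nu'$ changes $g$ into $-g$.

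**Lemma 7.** *If $\sigma$ is $\varepsilon$-sufficient for $K$ arms, then for every collision in $\mathcal G(q,D)$ and every $\lambda>0$,*

$$
\psi_g(\lambda)\le\varepsilon\Big(1+\frac\lambda{K-1}\Big)\chi_{g^-}(\lambda).
$$

*Proof.* Let $k=K-1$. All functions are evaluated at $\lambda$, and we may assume $\psi_g>0$.

*The instances.* Let $g_0$ be a finitely supported positive measure on $(0,1)$ which charges every $1/\lambda_l$. Write $\psi_\pm$ and $\chi_\pm$ for the quantities attached to $G_\pm=g^\pm+g_0$. We can choose $g_0$ such that $\chi_{g_0}$ is as small as we like and

$$
a:=\psi_-'-\chi_-/k>0 .
$$

To do so, put small masses on the points $1/\lambda_l$, and a mass $M/y_0$ at a point $y_0$. As $y_0\to0$, this last atom contributes $M+o(1)$ to $\psi'_-$ and $o(1)$ to $\chi_-$. It suffices to take $M$ large and then $y_0$ small.

For small $\eta>0$, define $\boldsymbol F^\pm$ as follows. Arm $1$ is $\delta_{1-\eta a}$. Every other arm has the law of $1-Y$, where $Y$ has law $\eta G_\pm$ completed by an atom at $0$.

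Arm $1$ is the best arm of both instances, because $\lambda\int y\,dG_\pm\ge\psi_\pm\ge\psi_->\lambda a$. Moreover $F_j^-=F_j^+-\eta h$ for $j\ne1$. Lemma 6 and $\varepsilon$-sufficiency give

$$
T^\star(\boldsymbol F^-)\le(1+\varepsilon)\,T^\star(\boldsymbol F^+).\tag{7}
$$

We now let $\eta\to0$. For $\eta a\le v=O(\eta)$,

$$
\mathcal K^-(\delta_{1-\eta a},1-v)=\log\frac{1-\eta a}{1-v}=v-\eta a+O(\eta^2).\tag{8}
$$

*The easier instance.* The infimum defining $C$ can be restricted to points $u=1-v$ between the two means, where $\eta a\le v=O(\eta)$. For small $\eta$ our $\lambda$ is admissible in the dual formula, so

$$
\mathcal K^+(F_j^+,1-v)\ge\mathbb E\log(1+\lambda(Y-v))\ge\eta\psi_++\log(1-\lambda v)=\eta\psi_+-\lambda v-O(\eta^2).\tag{9}
$$

Take $w_1=\lambda/(\lambda+k)$ and $w_j=1/(\lambda+k)$. The terms in $v$ cancel between (8) and (9), which leaves

$$
\frac1{T^\star(\boldsymbol F^+)}\ge\eta\,\frac{\psi_+-\lambda a}{\lambda+k}-O(\eta^2)=\eta\Big(\frac{\chi_-}k+\frac{\psi_g}{\lambda+k}\Big)-O(\eta^2).
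$$

*The harder instance.* Take $v=\eta\psi_-'$. Then (8) equals $\eta\chi_-/k+O(\eta^2)$. Replacing $G_-$ by $G_-/(1+\lambda y)$ in the definition of $F_j^-$ gives a distribution with mean $1-v$. Computing the divergence from $F_j^-$ to it yields

$$
\mathcal K^+(F_j^-,1-v)\le\eta\psi_--\eta\int\frac{\lambda y}{1+\lambda y}\,dG_-+O(\eta^2)=\eta\chi_-+O(\eta^2).\tag{10}
$$

Every allocation has an arm $j\ne1$ with $w_j\le(1-w_1)/k$. Hence $1/T^\star(\boldsymbol F^-)\le\eta\chi_-/k+O(\eta^2)$.

Inserting both estimates in (7) gives $\psi_g/(\lambda+k)\le\varepsilon\chi_-/k$. Finally, we let $\chi_{g_0}\to0$. $\square$

### E.3 Every collision is visible at some scale

**Lemma 8.** *Let $g$ be a nonzero signed measure on $\{1/\lambda_l:l\in[D]\}$.*

1. *Let $r=8/(q^{1/4}-1)$. After possibly replacing $g$ by $-g$, there are $\lambda\in(0,q^D]$ and $M>0$ such that $\psi_g(\lambda)\ge(\log2-r)M$ and $\chi_{g^-}(\lambda)\le rM$.*
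2. *If $\alpha=\log q\le1$, there is $\lambda\in(0,2q^D]$ such that $|\psi_g(\lambda)|\ge e^{-34/\alpha}\chi_{|g|}(\lambda)$.*

*Proof.* Normalize $g$ so that $\max_l|g_l|/\sqrt{\lambda_l}=1$. The inequality $\log(1+t)\le4\min\{t^{1/4},t^{3/4}\}$ gives

$$
|g_l|\log(1+\lambda/\lambda_l)\le4\sqrt\lambda\,e^{-|\log(\lambda/\lambda_l)|/4}.\tag{11}
$$

*First claim.* Choose $j$ and the sign of $g$ so that $g_j=\sqrt{\lambda_j}$. Take $\lambda=\lambda_j$ and $M=\sqrt\lambda$. The atom $j$ contributes $M\log2$ to $\psi_g$ and nothing to $\chi_{g^-}$. By (11), the other atoms contribute at most $rM$ in absolute value to either quantity.

*Second claim.* We have $\psi_g'(\lambda_j)=\sum_lg_l/(\lambda_j+\lambda_l)$. The inverse of this Cauchy matrix [19] gives

$$
g_l=\sum_j\frac{4\lambda_l\lambda_jb_lb_j}{\lambda_l+\lambda_j}\,\psi_g'(\lambda_j),\qquad b_l=\prod_{i\ne l}\frac{\lambda_l+\lambda_i}{\lambda_l-\lambda_i}.
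$$

Comparing sums with integrals,

$$
\log|b_l|\le\frac2\alpha\int_0^\infty\log\coth\frac s2\,ds=\frac{\pi^2}{2\alpha},\qquad
\sum_j\frac{\sqrt{\lambda_l\lambda_j}}{\lambda_l+\lambda_j}\le\frac12+\frac\pi\alpha\le S:=\frac4\alpha .
$$

Apply the inversion formula at an index $l$ with $|g_l|=\sqrt{\lambda_l}$. It shows that some $j$ satisfies

$$
\sqrt{\lambda_j}\,|\psi_g'(\lambda_j)|\ge\rho:=e^{-\pi^2/\alpha}/(4S).
$$

For $\lambda\ge\lambda_j$, we have $|\psi_g''(\lambda)|\le\sum_l\sqrt{\lambda_l}/(\lambda_j+\lambda_l)^2\le S\lambda_j^{-3/2}$. By Taylor's formula,

$$
\big|\psi_g\big(\lambda_j(1+\rho/S)\big)-\psi_g(\lambda_j)\big|\ge\sqrt{\lambda_j}\,\frac{\rho^2}{2S}.
$$

So one of these two points $\lambda\in[\lambda_j,2\lambda_j]$ satisfies $|\psi_g(\lambda)|\ge\sqrt\lambda\,\rho^2/(6S)$. Summing (11) gives $\chi_{|g|}(\lambda)\le8\sqrt\lambda/(1-e^{-\alpha/4})\le40\sqrt\lambda/\alpha$. The ratio is therefore at least

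$$
\frac{\alpha^4e^{-2\pi^2/\alpha}}{245760}\ge e^{-34/\alpha},
$$

where we used $\alpha\le1$ and $\log(1/\alpha)\le1/(e\alpha)$. $\square$

### E.4 Proof of Theorem 3

The upper bound is Theorem 2 with $\beta=1/2$.

For the lower bound, let $\sigma$ be $\varepsilon$-sufficient, with dimension at most $d$. There are $\binom{n+D}D$ samples of size $n$ in $\mathcal G(q,D)$. So if $\sigma$ has no collision in $\mathcal G(q,D)$, then $d\ge D$. We rule out collisions on three grids.

- Take $D=1$ and $q=2$. A collision can be ordered so that $g^-=0$ and $\psi_g>0$, which contradicts Lemma 7. Hence $d\ge1$.

- Take $q=\lceil36(1+\varepsilon)\rceil^4$ and $D=\lfloor\log K/\log q\rfloor$, assuming $D\ge1$. For $\lambda\le q^D$ we have $1+\lambda/(K-1)\le3$. By Lemma 7 and the first claim of Lemma 8, a collision would give $\log2\le(1+3\varepsilon)r$. This is false, since $r\le8/(35+36\varepsilon)$. The last claim of the theorem follows.

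- Suppose that $L=\log(1/\varepsilon)\ge272$. Take a rational $q$ with $\alpha=\log q\in[136/L,272/L]$, and $D=\lfloor(\log K+L/4)/\alpha\rfloor$. Then $e^{-34/\alpha}\ge\varepsilon^{1/4}$, and $1+\lambda/(K-1)\le5\varepsilon^{-1/4}$ for $\lambda\le2q^D$. By the second claim of Lemma 8 and by Lemma 7 applied to $\pm g$, a collision would give $\varepsilon^{1/4}\le5\varepsilon^{3/4}$. This is false, so $d\ge\lfloor L\log(K/\varepsilon)/1088\rfloor$.

The third bound proves the theorem when $L\ge272$. When $\log2\le L<272$, the product $L\log(K/\varepsilon)$ is at most a constant times $\log K$, and the first two bounds suffice. $\square$

**Remark 1.** Let $\sigma$ be any summary of dimension at most $d$, and let $D>d$. Then $\sigma$ has a collision in $\mathcal G(q,D)$ for every $q$. Take $\lambda$ from the first claim of Lemma 8, and choose $\eta$ and the masses of $g_0$ rational. By (5), the distributions $F_j^\pm$ are then the empirical distributions of two large samples with the same size and the same summary.

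By (9) and (10), their values of $\mathcal K^+$ at $1-\eta\psi_-'$ have a ratio at least $1+\psi_g/\chi_--O(\eta)$. This is arbitrarily large when $q$ is large and $\chi_{g_0}$ and $\eta$ are small. So $\sigma$ does not determine $\mathcal K^+$ up to any constant factor.

## F Dirichlet sampler

We prove Theorem 4. We may assume that $m\ge2$ and that the middle group $\nu_0$ contains two distinct points, since the bound is trivial otherwise. Let $I$ be the convex hull of the support of $\nu_0$, with half-length $r>0$. Fix $u$, let $c$ be the point of $I$ closest to $u$, and let $V=\int(x-c)^2d\nu_0$. The Gauss rule $G_m\nu_0$ gives the same value of $V$.

We have $\theta_\nu\le u$ if and only if $\sum_x(x-u)\Gamma_x\le0$. This sum has no atom, and its characteristic function is

$$
\varphi(\omega)=\exp\Big(-\int\log(1-i\omega(x-u))\,d\nu(x)\Big).
$$

Define $\widetilde\varphi$ in the same way from $R_m\nu$. By the inversion formula $\mathbb P(\theta_\nu\le u)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\varphi(\omega)\frac{d\omega}\omega$ [9],

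$$
\big|\mathbb P(\theta_\nu\le u)-\mathbb P(\theta_{R_m\nu}\le u)\big|\le\frac1\pi\int_0^\infty|\varphi(\omega)-\widetilde\varphi(\omega)|\,\frac{d\omega}\omega .\tag{12}
$$

Put $y=\omega r$. Write $\varphi=Ee^{-A}$ and $\widetilde\varphi=Ee^{-\widetilde A}$, where $E$ is the factor coming from the $8m$ stored points.

*The stored points.* Either the $4m$ smallest or the $4m$ largest points are all at distance at least $r$ from $u$. Every other factor has modulus at most $1$. Hence $|E|\le(1+y^2)^{-2m}$.

*The middle group.* Up to a constant, $\log(1-i\omega(x-u))$ equals $\log(x+a)$ with $a=-u+i/\omega$. The second case of Lemma 2 gives $|A-\widetilde A|\le y^{2m-2}\omega^2V$.

On $I$ we have $|x-u|\ge|x-c|$ and $\omega|x-c|\le2y$. Using $\log(1+t)\ge t/(1+t)$,

$$
\operatorname{Re}A=\frac12\int\log(1+\omega^2(x-u)^2)\,d\nu_0\ge\frac{\omega^2V}{2(1+4y^2)}.
$$

The same bound holds for $\widetilde A$, hence on the segment between $A$ and $\widetilde A$. Since $te^{-t}\le1/e$,

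$$
|e^{-A}-e^{-\widetilde A}|\le y^{2m-2}\,\omega^2V\exp\Big(-\frac{\omega^2V}{2(1+4y^2)}\Big)\le\frac8e\,(1+y^2)\,y^{2m-2}.
$$

*Conclusion.* Combining the two bounds and using $y/(1+y^2)\le1/2$, the right side of (12) is at most

$$
\frac8{e\pi}\int_0^\infty\Big(\frac y{1+y^2}\Big)^{2m-2}\frac{dy}y\le\frac8{e\pi}\,2^{3-2m}\int_0^\infty\frac{dy}{1+y^2}=\frac{32}e\,4^{-m}\le12\cdot4^{-m}.
$$

For the second claim, compress the $K$ samplers one at a time. The two versions of the draw of arm $i$ are either the same constant or both atomless. Given the other draws, the best arm depends on this draw only through its position relative to their maximum. Each replacement thus changes the law of the best arm by at most $12\cdot4^{-m}$ in total variation. We couple the two algorithms call by call, with the same rewards, and take a union bound over the $T$ calls. $\square$
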